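# Rankings by higher-order Gini indices: An enumerative approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-th order Gini coefficient is the expected range of $n$ independent incomes, divided by $n$ times the mean. Different orders can rank the same populations differently, and we ask which tables of strict rankings can arise over a finite set of orders. For two populations, a table is attainable if and only if, for every $i$, its $i$-th reversal occurs at an order of at least $2i+2$. For any fixed number of populations and any finite set of orders, we determine the number of attainable tables up to a factor that is subexponential in the number of orders. For three populations and the orders $2,\dots,N$, the exponential growth rate is $3+2\sqrt2$, against $6$ for unrestricted tables. Attainability also has a sharp threshold. As $M\to\infty$, almost every table for three populations on the orders between $M$ and $\lambda M$ is attainable if $\lambda<7$, and almost none is if $\lambda>7$. We find this threshold for every number of populations, and deduce that attainability cannot be checked on groups of bounded size.

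---

## 1 Introduction

Inequality indices are largely used to rank countries, years and policies. When Lorenz curves intersect, the ranking depends on the index (see, e.g., Aaberge (2009)), so it is common to report several members of a family side by side. Han, Wang and Wu (2025) give an axiomatic foundation for one such family. For a nonnegative income $X$ with iid copies $X_1,\dots,X_n$, the $n$-th order Gini deviation and Gini coefficient are

$$
\mathrm{GD}_n(X)=\frac1n\,\mathbb E\big[\max\{X_1,\dots,X_n\}-\min\{X_1,\dots,X_n\}\big],\qquad \mathrm{GC}_n(X)=\frac{\mathrm{GD}_n(X)}{\mathbb E[X]}.
$$

The coefficient is due to Gavilan-Ruiz et al. (2024), and $n=2$ is the classical case.

The higher orders are useful because they can disagree with $\mathrm{GC}_2$. In the wealth data of Han, Wang and Wu (2025), for instance, Germany is more unequal than India after 2010 at the orders $2$ and $5$, and less unequal at the orders $10$ and $20$. A study of this kind produces a table with one ranking for each order. We ask which tables can occur, and how many there are. Three guesses come to mind.

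1. The orders weigh the tails differently, so any table can occur, apart from the identity $\mathrm{GC}_2=\mathrm{GC}_3$.
2. Mean ranges of odd order are linear combinations of those of even order, so odd orders add few new tables.
3. A table can occur as soon as it can occur for each pair of countries, or for each small group.

All three are wrong. No country can be above another at order $2$, below it at order $4$ and above it at order $5$, although this becomes possible when $5$ is replaced by $6$. Theorem 1 gives the complete rule for two populations: the $i$-th reversal cannot come before order $2i+2$, and on a finite set of orders there is no other restriction.

Our main result, Theorem 2, counts the attainable tables of strict rankings for a fixed number $r$ of populations and any finite set of orders. For the orders $2,\dots,N$, their number is

$$
\gamma_r^{\,N+O(\sqrt{N\log N})},\qquad\text{where}\qquad \gamma_r=\min_{0<x\le1}\frac{(1+x)(1+2x)\cdots(1+(r-1)x)}{x^{(r-1)/2}}. \tag{1}
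$$

For three populations the rate is $3+2\sqrt2\approx5.83$. The even orders alone give only $\sqrt6\approx2.45$, while unrestricted tables would give $6$. Theorem 3 locates the point at which a typical table ceases to be attainable. This point moves with $r$, which disproves the third guess for groups of every size.

The linear relations among mean ranges are classical (Sillitto (1951)), and Papadatos (2017) characterizes the sequences of expected ranges of a single distribution. Tokarev and Borovkov (2009) bound the number of sign changes in a difference of expected maxima, and Yang (2026) gives a bound of the same type for pass@$k$ curves. These bounds concern a given pair of distributions, and they do not identify the possible patterns. Our question is closer in spirit to the catalogue of voting outcomes in Saari (1989). To our knowledge, it has not been studied for higher-order Gini indices.

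On the mathematical side, the nearest results count sign patterns (Cover (1965)), orderings of a fixed point set (Cover (1967)), and Weyl chambers met by a subspace (Kabluchko, Vysotsky and Zaporozhets (2017)). They assume general position. The related phase transitions of Amelunxen et al. (2014) assume a random subspace. Neither assumption holds here: the indices are fixed, and two populations that tie at enough orders must tie at others. We replace these assumptions by a comparison between $r$ populations and two, which uses only the symmetry among populations.

Section 2 reduces attainability to linear inequalities. Section 3 treats two populations, Section 4 treats many, and Section 5 concludes. The proofs are in Appendix A.

## 2 Higher-order Gini coefficients and their rankings

A *population* is a nonnegative random variable with a finite, positive mean. Throughout, $r\ge2$ is the number of populations and $S=\{n_1<\dots<n_q\}$ is a finite set of integer orders with $n_1\ge2$. We write

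$$
d_0=0,\qquad d_j=\lfloor n_j/2\rfloor\quad(1\le j\le q),\qquad d=d_q .
$$

**Definition 1.** A *table* assigns a strict ranking $\prec_n$ of $\{1,\dots,r\}$ to each $n\in S$. It is *attainable* if there are populations $Y_1,\dots,Y_r$ such that $\mathrm{GC}_n(Y_a)<\mathrm{GC}_n(Y_{a'})$ whenever $n\in S$ and $a\prec_n a'$. The number of attainable tables is denoted by $A_r(S)$.

There are $(r!)^q$ tables in all. If $X$ has distribution function $F$, then

$$
n\,\mathrm{GD}_n(X)=\int_0^\infty\big(1-F(x)^n-(1-F(x))^n\big)\,\mathrm dx .
$$

Expanding the integrand in powers of $2F-1$ gives

$$
n2^{n-1}\,\mathrm{GC}_n(X)=\sum_{i=1}^{\lfloor n/2\rfloor}\binom n{2i}z_i(X),\qquad z_i(X)=\frac1{\mathbb E[X]}\int_0^\infty\big(1-(2F(x)-1)^{2i}\big)\,\mathrm dx. \tag{2}
$$

The orders up to $N$ therefore depend on only $\lfloor N/2\rfloor$ numbers. The first two consequences are $\mathrm{GC}_3=\mathrm{GC}_2$ and

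$$
\mathrm{GC}_2+\mathrm{GC}_5=2\,\mathrm{GC}_4. \tag{3}
$$

Let $b(n)=\big(\binom n2,\binom n4,\dots,\binom n{2d}\big)\in\mathbb R^d$. We say that a population has *$\ell$ equal groups* if it is uniformly distributed on a list of incomes $y_1\le\dots\le y_\ell$.

**Proposition 1.** *A table is attainable if and only if there are $z^1,\dots,z^r\in\mathbb R^d$ such that*

$$
\langle b(n),z^a\rangle<\langle b(n),z^{a'}\rangle\qquad\text{whenever } n\in S\text{ and } a\prec_n a'. \tag{4}
$$

*In that case, it is attained by populations with $n_q$ equal groups and mean one.*

Attainability of a given table can thus be decided by linear programming. Since the solutions of (4) form an open set, an attainable table on a subset of $S$ extends to an attainable table on $S$.

**Remark 1.** The restrictions come from the symmetry of the range. The S-Gini indices of integer order (Donaldson and Weymark (1980), Yitzhaki (1983)) use the sample minimum alone. Their distortion functions $t-t^n$ are linearly independent, and every table on a finite set of orders is attainable for them.

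## 3 Reversals between two populations

For $r=2$, we say that a table has a *reversal* at $n_j$, $j\ge2$, if its rankings at $n_{j-1}$ and $n_j$ differ.

**Theorem 1.** *A table for two populations with reversals at $m_1<\dots<m_K$ is attainable if and only if*

$$
m_i\ge2i+2\qquad\text{for } i=1,\dots,K. \tag{5}
$$

*In particular, $A_2(\{2,\dots,N\})=2\binom{N-2}{\lfloor (N-2)/2\rfloor}$.*

For the orders $2,\dots,N$, condition (5) is a ballot rule: as the order is raised step by step, the reversals may never outnumber the confirmations. For example, $140$ of the $512$ tables on the orders $2,\dots,10$ are attainable.

**Corollary 1.** *For any $r\ge2$, every table on $S$ is attainable if and only if*

$$
n_j\ge2j\qquad\text{for } j=1,\dots,q. \tag{6}
$$

*This is also equivalent to the linear independence of $b(n_1),\dots,b(n_q)$.*

The even orders satisfy (6), and so do the orders $2,5,10,20$ used by Han, Wang and Wu (2025). Their four rankings are therefore logically independent for any number of countries. As a criterion for linear independence, (6) is a case of the condition of Pólya (1931) for two-point interpolation, and it describes a version of the Catalan matroid (Ardila (2003)).

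Income data are often published by quantile group. This adds exactly one restriction.

**Proposition 2.** *Let $\ell\ge2$. A table for two populations with reversals at $m_1<\dots<m_K$ is attained by populations with $\ell$ equal groups if and only if (5) holds and $K\le\lfloor\ell/2\rfloor-1$.*

If incomes are treated as constant within groups, quintile data can thus show at most one reversal and decile data at most four, however many orders are computed.

## 4 Tables for many populations

With more populations, Theorem 1 gives a necessary condition for each pair. These conditions are not sufficient.

**Example 1.** Consider the following table, in which populations are listed from least to most unequal.

| Order | Ranking |
|---|---|
| 2 | A, B, C, D, E, F |
| 4 | D, A, B, E, F, C |
| 5 | E, D, A, F, C, B |

No pair is reversed twice, so every pair satisfies (5). Now compare the first and second entries of each row, then the third and fourth, then the fifth and sixth. The sum of the coefficients of A, C and E is smaller than that of B, D and F at the orders $2$ and $5$, and larger at order $4$. This contradicts (3). The obstruction is the double cancellation condition of additive conjoint measurement.

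### 4.1 The number of attainable tables

Let $H_r=1+1/2+\dots+1/r$, and define

$$
\alpha_r=\frac1{r-1}\sum_{i=1}^{r-1}\frac i{i+1}=\frac{r-H_r}{r-1},\qquad 
\gamma_r(s)=\min_{0<x\le1}\,x^{-(r-1)s}\prod_{i=1}^{r-1}(1+ix)\quad\text{for } s\ge\tfrac12 .
$$

The sequence $\alpha_r$ increases strictly from $\alpha_2=1/2$ to $1$. We have $\gamma_r(s)\le r!$, with equality if and only if $s\ge\alpha_r$. The constant in (1) is $\gamma_r=\gamma_r(1/2)$.

By (2), each population has $d_j$ parameters with which to meet the first $j$ rankings. Let $\varphi$ be the greatest convex minorant of $j\mapsto d_j$ on $\{0,\dots,q\}$, and let

$$
s_j=\varphi(j)-\varphi(j-1),\qquad j=1,\dots,q.
$$

These slopes spread the parameters over the orders as evenly as possible. Since $d_j\ge j/2$, they satisfy $1/2\le s_1\le\dots\le s_q$.

**Theorem 2.** *For every $r\ge2$ there is a constant $C_r$ such that, for every set $S$ of $q\ge2$ orders,*

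$$
e^{-C_r\sqrt{q\log q}}\,\prod_{j=1}^q\gamma_r(s_j)\;\le\;A_r(S)\;\le\;\prod_{j=1}^q\gamma_r(s_j).
$$

*In particular, for fixed $r$, the number $A_r(\{2,\dots,N\})$ satisfies (1).*

The lower bound is the main part of the proof, and it has two steps. The first converts the counting of rankings into the counting of systems of ties that force no further ties. The second shows that random ties among some of the populations create no more linear dependence, on average, than random ties among all of them with the same expected number of equations. The latter situation is governed by (6).

**Example 2.** Take ten countries and the orders $2,\dots,20$. Then $s_1=\dots=s_{18}=1/2$, and the choice $x=1/4$ shows that $\gamma_{10}/10!<0.14$. The attainable fraction of tables is less than $0.14^{18}<10^{-15}$. On the orders $2,4,\dots,20$, by contrast, every table is attainable.

### 4.2 A sharp threshold

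Corollary 1 says when all tables are attainable. Almost all tables can be attainable on considerably larger sets of orders.

**Theorem 3.** *Let $\delta=\min_{1\le j\le q}(d_j-\alpha_rj)$, and let $p_r(S)=A_r(S)/(r!)^q$.*

*(i) If $\delta\ge0$, then $p_r(S)\ge1-r^rq^3e^{-2\delta^2/q}$.*

*(ii) If $\delta\le0$, then $p_r(S)\le e^{-2(r-1)\delta^2/q}$.*

*(iii) Let $\lambda_2=\infty$ and $\lambda_r=2\alpha_r/(2\alpha_r-1)$ for $r\ge3$. For fixed $r\ge2$ and $\lambda>1$,*

$$
\lim_{M\to\infty}p_r\big(\{M+1,\dots,\lfloor\lambda M\rfloor\}\big)=\begin{cases}1&\text{if }\lambda<\lambda_r,\\ 0&\text{if }\lambda>\lambda_r.\end{cases}
$$

The first few constants are as follows.

| $r$ | $r!$ | $\gamma_r$ | $\alpha_r$ | $\lambda_r$ |
|---|---|---|---|---|
| 2 | 2 | $2$ | $1/2$ | $\infty$ |
| 3 | 6 | $3+2\sqrt2$ | $7/12$ | $7$ |
| 4 | 24 | $\approx21.1$ | $23/36$ | $23/5$ |
| 5 | 120 | $\approx89.5$ | $163/240$ | $163/43$ |

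By Corollary 1, every table on $\{M+1,\dots,N\}$ is attainable exactly when $N\le2M$. For three populations, almost every table remains attainable until $N$ is about $7M$. The thresholds $\lambda_r$ decrease strictly to $2$, which has the following consequence.

**Corollary 2.** *Fix $r\ge3$ and $\lambda_r<\lambda<\lambda_{r-1}$. Draw a table for $r$ populations on $\{M+1,\dots,\lfloor\lambda M\rfloor\}$ uniformly at random. With probability tending to one as $M\to\infty$, it is not attainable, although its restriction to any $r-1$ populations is.*

**Remark 2.** Lemmas 1 and 2 in the appendix hold for arbitrary nonzero vectors in place of the $b(n_j)$. Suppose that $q$ linear criteria on $\mathbb R^d$ are given, any $d$ of them independent, and that $d/q\to\beta$ as $q\to\infty$. The proof of Theorem 3 then shows that, for fixed $r$, almost every table of rankings is realized by $r$ points if $\beta>\alpha_r$, and almost none is if $\beta<\alpha_r$. The case $r=2$ is the capacity theorem of Cover (1965).

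### 4.3 Many populations and few orders

Let $d(S)$ be the largest size of a subset of $S$ that satisfies (6).

**Proposition 3.** *For every $r\ge2$, we have $(r!)^{d(S)}\le A_r(S)\le(2e)^{qr}(r!)^{d(S)}$. Hence, for fixed $S$, $\log A_r(S)/\log r!\to d(S)$ as $r\to\infty$.*

On a logarithmic scale, the orders in $S$ therefore amount to $d(S)$ unrestricted rankings when the number of countries is large.

## 5 Conclusion

The higher-order Gini coefficients can disagree in many ways, but the symmetry of the range limits how. On a finite set of orders, the limit for two populations is a ballot rule. For any fixed number of populations, we obtained the number of attainable tables to exponential order, together with the threshold beyond which a typical table is impossible. A practitioner who wants logically independent rankings should choose orders with $n_j\ge2j$.

These results are ordinal, and they say nothing about the size of the differences behind a reversal. For $r\ge3$, we have no description of individual attainable tables simpler than (4). We also do not claim that the error factor in Theorem 2 is optimal. For two populations and the orders $2,\dots,N$, the true factor is of order $N^{-1/2}$, and it would be interesting to know whether it is polynomial for every $r$.

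## Appendix A Proofs

Besides standard inequalities, we use two published results.

**Binomial determinants** (Gessel and Viennot (1985)). For integers $0\le a_1<\dots<a_p$ and $0\le a_1'<\dots<a_p'$, the determinant of $\big(\binom{a_i}{a_j'}\big)_{i,j\le p}$ is nonnegative. It is positive if and only if $a_i\ge a_i'$ for all $i$. Write $[a_1,\dots,a_p]$ for the determinant whose rows are the first $p$ coordinates of $b(a_1),\dots,b(a_p)$. Then, for $a_1<\dots<a_p$,

$$
[a_1,\dots,a_p]\ge0,\quad\text{with strict inequality if } a_i\ge2i\text{ for all } i. \tag{7}
$$

**Regions and broken circuits** (Zaslavsky (1975), combined with the broken circuit theorem; see Stanley (2007, Lectures 2 and 4)). Consider a finite, linearly ordered family of nonzero vectors in a Euclidean space. Call a subfamily $B$ *unbroken* if no member $v$ of the family lies in the span of the members of $B$ that come strictly after $v$. The number of regions cut out by the hyperplanes orthogonal to the vectors equals the number of unbroken subfamilies. Parallel vectors are allowed, since a later copy changes neither number. Unbroken subfamilies are linearly independent.

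### A.1 Proofs for Sections 2 and 3

*Proof of Proposition 1.* Necessity follows from (2). For sufficiency, consider a population with $\ell$ equal groups and mean one. Let $\ell'=\lfloor\ell/2\rfloor$ and $u_j=(2j/\ell-1)^2$. The numbers $u_1,\dots,u_{\ell'}$ are distinct points of $[0,1)$, and

$$
z_i=\sum_{j=1}^{\ell'}g_j(1-u_j^{\,i}). \tag{8}
$$

Here $g_j$ is the sum of the gaps $y_{j+1}-y_j$ and $y_{\ell-j+1}-y_{\ell-j}$, with the gap counted once if $2j=\ell$. Starting from distinct positive incomes, we can perturb the gaps and then translate to restore the mean. Hence $g$ ranges over a set with nonempty interior in $\mathbb R^{\ell'}$.

For $p\le\ell'$ and real exponents $0<\beta_1<\dots<\beta_p$, we have

$$
\det\big(1-u_j^{\beta_i}\big)_{i,j\le p}\ne0. \tag{9}
$$

Indeed, by Descartes' rule, a nontrivial linear combination of $1,u^{\beta_1},\dots,u^{\beta_p}$ has at most $p$ zeros in $[0,\infty)$. A nontrivial combination of the functions $1-u^{\beta_i}$ vanishes at $1$, so it cannot also vanish at $u_1,\dots,u_p$.

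Take $\ell=n_q$, so that $\ell'=d$. By (8) and (9), the vector $(z_1,\dots,z_d)$ covers a neighborhood of some point $z^0$. Given a solution of (4), the populations with vectors $z^0+\varepsilon z^a$ attain the table for small $\varepsilon>0$. $\square$

*Proof of Theorem 1.* We apply the classical sign-change arguments of total positivity (Karlin (1968)) to (7). By Proposition 1, we must determine the possible strict sign patterns of $\langle b(n),z\rangle$, $n\in S$.

**Necessity.** Suppose that $z$ realizes the table and that (5) fails. Set $m_0=n_1$, and let $i\ge1$ be the smallest index with $m_i\le2i+1$. The vectors $b(m_0),\dots,b(m_i)$ are supported on the first $i$ coordinates, so Cramer's rule gives

$$
\sum_{j=0}^i(-1)^j\,[m_0,\dots,\widehat{m_j},\dots,m_i]\;\langle b(m_j),z\rangle=0, \tag{10}
$$

where the hat denotes omission. The numbers $(-1)^j\langle b(m_j),z\rangle$ are nonzero and have the same sign. By (7), all the determinants are nonnegative, and the last one is positive by the minimality of $i$. This contradicts (10).

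**Sufficiency.** Assume (5), so that $K+1\le d$. Define

$$
f(n)=\sum_{a_1\in\{m_1-1,m_1\}}\cdots\sum_{a_K\in\{m_K-1,m_K\}}[n,a_1,\dots,a_K].
$$

Expansion along the first row shows that $f(n)=\langle b(n),z\rangle$ for some $z$. Let $n\in S$, and let $i$ be the number of reversals at orders up to and including $n$. In every term,

$$
a_1\le\dots\le a_i\le n\le a_{i+1}\le\dots\le a_K .
$$

By (7), each term is therefore zero or has sign $(-1)^i$. The term whose sorted entries are

$$
m_1-1<\dots<m_i-1<n<m_{i+1}<\dots<m_K
$$

is nonzero, because its $j$-th entry is at least $2j$ for every $j$. Thus $f(n)$ has sign $(-1)^i$, and either $z$ or $-z$ realizes the table.

**Counting.** For $S=\{2,\dots,N\}$, record a step $-1$ at each reversal and a step $+1$ at each other order in $\{3,\dots,N\}$. Condition (5) says that all partial sums are nonnegative. There are $\binom{N-2}{\lfloor(N-2)/2\rfloor}$ such walks, and there are two choices for the first ranking. $\square$

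*Proof of Corollary 1.* Under (6), the vectors $b(n_j)$ are independent by (7), so the values in (4) can be chosen freely. Suppose instead that $n_j<2j$ for some $j$. Then $b(n_1),\dots,b(n_j)$ are supported on $j-1$ coordinates and are dependent. Moreover, a table that reverses one pair at every step has its $(j-1)$-th reversal at $n_j$, in violation of (5). $\square$

*Proof of Proposition 2.* By scale invariance, we may assume that the means are one. By (2) and (8), the relevant sign patterns are those of $\langle\tilde b(n),g\rangle$ with $g\in\mathbb R^{\ell'}$, where

$$
\tilde b(n)_j=\sum_{i\ge1}\binom n{2i}(1-u_j^{\,i}),\qquad j=1,\dots,\ell'.
$$

For each $p\le\ell'$, the determinant in (9) has a constant sign, by continuity in the exponents. By the Cauchy–Binet formula and the Gessel–Viennot theorem, (7) holds for $\tilde b$ after multiplication by this sign.

If (5) holds and $K+1\le\ell'$, the sufficiency argument for Theorem 1 now applies to $\tilde b$. Conversely, (5) is necessary by Theorem 1. If (5) holds and $K\ge\ell'$, then (10), with $i=\ell'$ and $\tilde b$ in place of $b$, gives a contradiction as before. $\square$

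### A.2 Two lemmas on systems of ties

In this subsection, $b_1,\dots,b_q$ are arbitrary nonzero vectors in $\mathbb R^d$, and $A$ is the number of tables for which (4) is solvable with $b_j$ in place of $b(n_j)$. Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Then $A$ is the number of regions in $\mathbb R^d\otimes\mathbb R^r$ cut out by the hyperplanes orthogonal to

$$
b_j\otimes(e_a-e_{a'}),\qquad 1\le j\le q,\quad 1\le a<a'\le r. \tag{11}
$$

Put $k=r-1$, and let $V\subset\mathbb R^r$ be the $k$-dimensional space of vectors whose coordinates sum to zero. For a permutation $w$ of $\{1,\dots,r\}$, let $G(w)\subset V$ be the span of the vectors $e_a-e_{a'}$ with $a,a'$ in the same cycle of $w$. Its dimension $c(w)$ is $r$ minus the number of cycles. The standard generating function for cycles gives

$$
P(x):=\sum_wx^{c(w)}=\prod_{i=1}^k(1+ix). \tag{12}
$$

For subspaces $G_1,\dots,G_q$ of $V$, define

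$$
\nu=\sum_{j=1}^q\dim G_j-\dim\sum_{j=1}^qb_j\otimes G_j,\qquad 
D_j=\Big\{v\in V:\ b_j\otimes v\in\sum_{i\ne j}b_i\otimes G_i\Big\}.
$$

If $G_j$ is viewed as a system of ties at the $j$-th order, then $\nu\ge0$ counts the redundant equations. The space $D_j$ consists of the equations at that order which are forced by ties at the other orders. For a tuple of permutations $(w_1,\dots,w_q)$, we take $G_j=G(w_j)$. We call the tuple *nonredundant* if $\nu=0$, and *free* if $D_j=\{0\}$ for all $j$.

**Lemma 1.** *The number $A$ is at least the number of free tuples, and at most the number of nonredundant tuples.*

*Proof.* First consider the family of vectors $e_a-e_{a'}$, $a<a'$, in lexicographic order. For each $a'$, an unbroken subfamily contains at most one vector $e_a-e_{a'}$ with $a<a'$, because the difference of two such vectors is, up to sign, an earlier member of the family. There are $r!$ subfamilies with this property and $r!$ regions, so all of these subfamilies are unbroken.

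They are the increasing forests on $\{1,\dots,r\}$. A set of $m$ vertices carries $(m-1)!$ increasing trees and $(m-1)!$ cyclic permutations. Hence there is a bijection $w\mapsto B(w)$ from permutations to unbroken subfamilies such that $B(w)$ is a basis of $G(w)$.

Now order the family (11) by $j$ and then lexicographically. An unbroken subfamily is unbroken within each block $j$, so it has the form $\bigcup_jb_j\otimes B(w_j)$. It is linearly independent, so $\nu=0$. This proves the upper bound.

Conversely, let $(w_1,\dots,w_q)$ be free. Suppose that a member $b_j\otimes v$ of (11) is spanned by later members of $\bigcup_ib_i\otimes B(w_i)$. Then $v-v'\in D_j$ for some $v'$ spanned by members of $B(w_j)$ that come after $v$. Hence $v=v'$, which is impossible because $B(w_j)$ is unbroken. Each free tuple thus gives a different unbroken subfamily. $\square$

For $x\in[1/k,1]$, let $Q_x$ be the distribution on permutations with $Q_x(w)=x^{c(w)}/P(x)$. This is the Ewens distribution with parameter $1/x$. By (12), under $Q_x$ the variable $c(w)$ is distributed as a sum of $k$ independent Bernoulli variables with means $ix/(1+ix)$. Its mean is $k\alpha(x)$, where

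$$
\alpha(x)=\frac1k\sum_{i=1}^k\frac{ix}{1+ix}.
$$

The function $\alpha$ is strictly increasing on $(0,\infty)$, with $\alpha(1/k)\le1/2$ and $\alpha(1)=\alpha_r$.

**Lemma 2.** *Let $w_1,\dots,w_q$ be independent with $w_j\sim Q_{x_j}$, where $x_j\in[1/k,1]$. Let $T$ be a random subset of $\{1,\dots,q\}$ that contains each $j$ independently with probability $\alpha(x_j)$. Then*

$$
\mathbb P\big((w_1,\dots,w_q)\text{ is not free}\big)\le r^rq^2\;\mathbb P\big((b_j)_{j\in T}\text{ is linearly dependent}\big).
$$

*Proof.* We combine Lindeberg's replacement method with a trace inequality familiar from geometric Brascamp–Lieb inequalities (Bennett et al. (2008)).

**Step 1: One order.** Let $\Pi_U$ denote the orthogonal projection of $\mathbb R^r$ onto a subspace $U$. The law of $G_j=G(w_j)$ is invariant under permutations of the coordinates. The matrix $\mathbb E[\Pi_{G_j}]$ therefore has equal diagonal entries and equal off-diagonal entries. It annihilates constant vectors and has trace $k\alpha(x_j)$, so it equals $\alpha(x_j)\Pi_V$.

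For any fixed subspace $D\subset V$, we have $\dim(G_j\cap D)\le\operatorname{tr}(\Pi_{G_j}\Pi_D)$. To see this, compute the trace using an orthonormal basis of $D$ that extends one of $G_j\cap D$. Taking expectations gives

$$
\mathbb E[\dim(G_j\cap D)]\le\alpha(x_j)\dim D. \tag{13}
$$

**Step 2: Replacement.** For arbitrary subspaces $G_1,\dots,G_q$, the dimension formula gives

$$
\nu=\nu_{-j}+\dim(G_j\cap D_j), \tag{14}
$$

where $\nu_{-j}\ge0$ is the value of $\nu$ when $G_j$ is replaced by $\{0\}$. Neither $\nu_{-j}$ nor $D_j$ depends on $G_j$.

Take $T$ independent of the permutations. Set $G_j'=V$ if $j\in T$, and $G'_j=\{0\}$ otherwise. For $G_j'$, inequality (13) holds with equality. Condition on the subspaces at all other positions. By (13) and (14), replacing $G_j$ by $G_j'$ does not decrease the expectation of $\nu$, whether or not the other subspaces have already been replaced. After $q$ replacements, we obtain

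$$
\mathbb E[\nu]\le k\,\mathbb E\big[|T|-\operatorname{rank}(b_j)_{j\in T}\big]\le kq\;\mathbb P\big((b_j)_{j\in T}\text{ is linearly dependent}\big). \tag{15}
$$

**Step 3: Forced ties.** If $D_j\ne\{0\}$ and $G_j=V$, then $\nu\ge1$ by (14). These two events are independent, and

$$
\mathbb P(G_j=V)=\prod_{i=1}^k\frac{ix_j}{1+ix_j}\ge r^{-k}.
$$

Hence $\mathbb P(D_j\ne\{0\})\le r^k\,\mathbb E[\nu]$. Summing over $j$, and using (15) and $kr^k\le r^r$, completes the proof. $\square$

### A.3 Proofs for Section 4

We now take $b_j=b(n_j)$, so that $A=A_r(S)$ by Proposition 1. The vectors $b_1,\dots,b_j$ span a space of dimension at most $d_j$. Every nonredundant tuple therefore satisfies

$$
\sum_{i\le j}c(w_i)\le kd_j,\qquad j=1,\dots,q. \tag{16}
$$

By Corollary 1,

$$
(b_j)_{j\in T}\text{ is linearly dependent}\iff|T\cap\{1,\dots,j\}|>d_j\text{ for some } j. \tag{17}
$$

*Proof of Theorem 2.* The derivative of $\log(x^{-ks}P(x))$ with respect to $\log x$ is $k(\alpha(x)-s)$. The minimum defining $\gamma_r(s_j)$ is thus attained at the point $x_j$ with $\alpha(x_j)=\min\{s_j,\alpha_r\}$. We have $1/k\le x_1\le\dots\le x_q\le1$. Put $\theta_j=-\log x_j$ and $\theta_{q+1}=0$.

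**Upper bound.** For a nonredundant tuple, summation by parts gives

$$
\sum_{j=1}^q\theta_j\big(c(w_j)-ks_j\big)=\sum_{j=1}^q(\theta_j-\theta_{j+1})\Big(\sum_{i\le j}c(w_i)-k\varphi(j)\Big).
$$

The differences $\theta_j-\theta_{j+1}$ are nonnegative. If one is positive, then $j=q$ or $s_j<s_{j+1}$, and in both cases $\varphi(j)=d_j$. By (16), the sum is at most zero. Equivalently, $\prod_jx_j^{c(w_j)-ks_j}\ge1$. Summing this product over all tuples and applying Lemma 1, we get

$$
A_r(S)\le\prod_{j=1}^qx_j^{-ks_j}P(x_j)=\prod_{j=1}^q\gamma_r(s_j).
$$

**Lower bound.** Let $L=\lceil\sqrt{8q\log q}\,\rceil$. Since $A_r(S)\ge1$ and $\gamma_r(s_j)\le r!$, bounded values of $q$ can be absorbed in $C_r$. We may therefore assume that $L<q$ and $q\ge4r^r$.

Let $S'=\{n_{L+1},\dots,n_q\}$, so that $A_r(S)\ge A_r(S')$. We apply the two lemmas to the vectors $b_j$ with $j>L$, keeping the original indices and the parameters $x_j$ defined above. For $j>L$, the random set $T\subset\{L+1,\dots,q\}$ satisfies

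$$
\mathbb E\big[|T\cap\{1,\dots,j\}|\big]\le\sum_{i=L+1}^js_i=\varphi(j)-\varphi(L)\le d_j-\frac L2 .
$$

By (17) and Hoeffding's inequality, $(b_j)_{j\in T}$ is dependent with probability at most $qe^{-L^2/(2q)}\le q^{-3}$. By Lemma 2, the tuple $(w_j)_{j>L}$ is free with probability at least $1-r^r/q\ge3/4$.

Define

$$
Z=\sum_{j>L}\theta_j\big(c(w_j)-ks_j\big).
$$

Whenever $\theta_j>0$ we have $\alpha(x_j)=s_j$, so $\mathbb E[Z]=0$. Moreover, $\operatorname{Var}(Z)\le q(k\log r)^2$. By Chebyshev's inequality, $Z\ge-2k\sqrt q\log r$ with probability at least $3/4$.

The free tuples that satisfy this inequality thus have total probability at least $1/2$. Each of them has probability

$$
\prod_{j>L}\frac{x_j^{c(w_j)}}{P(x_j)}=\frac{e^{-Z}}{\prod_{j>L}\gamma_r(s_j)}\le\frac{e^{2k\sqrt q\log r}}{\prod_{j>L}\gamma_r(s_j)} .
$$

Lemma 1 now yields

$$
A_r(S)\ge\frac12\,e^{-2k\sqrt q\log r}\,(r!)^{-L}\prod_{j=1}^q\gamma_r(s_j),
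$$

which is the required bound.

Finally, if $S=\{2,\dots,N\}$, then $d_j=\lceil j/2\rceil$. All slopes except possibly the last equal $1/2$, and (1) follows. $\square$

*Proof of Theorem 3.* Take $x_j=1$ for all $j$, so that the permutations are uniform. Lemma 1 becomes

$$
\mathbb P(\text{the tuple is free})\le p_r(S)\le\mathbb P(\text{the tuple is nonredundant}).
$$

(i) The mean of $|T\cap\{1,\dots,j\}|$ is $\alpha_rj\le d_j-\delta$. By (17) and Hoeffding's inequality, the probability of linear dependence is at most $qe^{-2\delta^2/q}$. The claim follows from Lemma 2.

(ii) Choose $j$ with $d_j-\alpha_rj=\delta$. The variable $\sum_{i\le j}c(w_i)$ is distributed as a sum of $kj$ independent Bernoulli variables, and its mean is $kd_j+k|\delta|$. By Hoeffding's inequality, (16) holds with probability at most $e^{-2k\delta^2/j}\le e^{-2k\delta^2/q}$.

(iii) Here $q=(\lambda-1)M+O(1)$ and $d_j=(M+j)/2+O(1)$. Since $\alpha_r\ge1/2$,

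$$
\delta=\frac M2\big(1-(2\alpha_r-1)(\lambda-1)\big)+O(1).
$$

The coefficient of $M$ is positive if $\lambda<\lambda_r$ and negative if $\lambda>\lambda_r$. The result follows from (i) and (ii). $\square$

*Proof of Corollary 2.* Each of the $r$ restrictions is a uniformly distributed table for $r-1$ populations. Apply Theorem 3(iii) to the table and to each restriction, and take a union bound. $\square$

*Proof of Proposition 3.* The lower bound follows from Corollary 1, applied to a largest subset that satisfies (6). By the same corollary, $d(S)$ is the rank of $b_1,\dots,b_q$. A nonredundant tuple therefore has $\sum_jc(w_j)\le kd(S)$. By Lemma 1 and (12),

$$
A_r(S)\le k^{kd(S)}P(1/k)^q\le(e^kk!)^{d(S)}\,2^{kq}\le(2e)^{qr}(r!)^{d(S)}. \qquad\square
$$

## References

Aaberge, R. (2009). Ranking intersecting Lorenz curves. *Social Choice and Welfare*, 33, 235–259.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 224–294.

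Ardila, F. (2003). The Catalan matroid. *Journal of Combinatorial Theory, Series A*, 104, 49–62.

Bennett, J., Carbery, A., Christ, M. and Tao, T. (2008). The Brascamp–Lieb inequalities: Finiteness, structure and extremals. *Geometric and Functional Analysis*, 17, 1343–1415.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 326–334.

Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, 15, 434–439.

Donaldson, D. and Weymark, J. A. (1980). A single-parameter generalization of the Gini indices of inequality. *Journal of Economic Theory*, 22, 67–86.

Gavilan-Ruiz, J. M., Ruiz-Gándara, Á., Ortega-Irizo, F. J. and Gonzalez-Abril, L. (2024). Some notes on the Gini index and new inequality measures: The $n$th Gini index. *Stats*, 7, 1354–1365.

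Gessel, I. and Viennot, G. (1985). Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58, 300–321.

Han, X., Wang, R. and Wu, Q. (2025). Higher-order Gini indices: An axiomatic approach. arXiv:2508.10663.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geometric and Functional Analysis*, 27, 880–918.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Papadatos, N. (2017). On sequences of expected maxima and expected ranges. *Journal of Applied Probability*, 54, 1144–1166.

Pólya, G. (1931). Bemerkung zur Interpolation und zur Näherungstheorie der Balkenbiegung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 11, 445–449.

Saari, D. G. (1989). A dictionary for voting paradoxes. *Journal of Economic Theory*, 48, 443–475.

Sillitto, G. P. (1951). Interrelations between certain linear systematic statistics of samples from any continuous population. *Biometrika*, 38, 377–382.

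Stanley, R. P. (2007). An introduction to hyperplane arrangements. In *Geometric Combinatorics*, IAS/Park City Mathematics Series 13. American Mathematical Society.

Tokarev, D. V. and Borovkov, K. A. (2009). On the expectations of maxima of sets of independent random variables. arXiv:0906.2270.

Yang, C. (2026). When pass@$k$ crossovers are real - and why: Paired inference and the Markov kernel of RLVR. arXiv:2609.22547.

Yitzhaki, S. (1983). On an extension of the Gini inequality index. *International Economic Review*, 24, 617–628.

Zaslavsky, T. (1975). Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, 1(154).
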